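# When Is Kriging Optimal for a Transformed Gaussian Field? A Fixed-Domain Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a pointwise transformation of finitely many independent Gaussian fields, kriging is generally less accurate than the conditional mean. Bevilacqua and Araya (2026) gave sufficient conditions under which two kriging predictors, the conditional mean, and an oracle that sees the latent fields have asymptotically equal mean squared prediction errors (MSPEs). We find the exact condition, which compares the tail of the Hermite expansion of the transformation with the tail of the latent spectrum. For transformations of finite Dirichlet energy, it is necessary and sufficient for equivalence along all dense designs. On regular designs we classify all square-integrable transformations, and find that some of infinite energy are predicted optimally by kriging. The spectral density need not be monotone or isotropic, and need not have an exact power tail. For skew-Gaussian and Weibull fields on grids, we determine the smoothness at which kriging stops being efficient relative to the observed-data conditional mean.

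## 1 Introduction

Kriging needs only a mean and a covariance, and it is often applied to skewed, bounded or binary data. For such data the conditional mean is more accurate but can rarely be computed. We ask exactly when the difference becomes negligible as observations fill a fixed region.

We consider fields

$$Y(s)=F\{Z_1(s),\dots,Z_q(s)\},\qquad s\in D\subset\mathbb R^d,\tag{1.1}$$

where the $Z_j$ are independent standardized stationary Gaussian fields with correlation $\rho$. Four predictors are compared: the conditional mean given the latent values at the sites (O), the conditional mean given the observations (NL), kriging with the covariance of $Y$ (L), and kriging with weights computed from $\rho$. Writing $R_n$ for their MSPEs, the property of interest is

$$R_n^{\rm O}\sim R_n^{\rm NL}\sim R_n^{\rm L}\sim R_n^{\rho}.\tag{1.2}$$

To describe the result, suppose that the latent spectral density behaves like $c\|\lambda\|^{-d-2\nu}$ at infinity. Let $a_\ell$ be the variance of the Hermite component of $F$ of degree $\ell$. Let $w_\nu(x)$ be $x$, $x(1+\log x)$ or $x^\nu$ according as $\nu<1$, $\nu=1$ or $\nu>1$. We prove that, on any regular design, (1.2) holds if and only if

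$$w_\nu(x)\sum_{\ell>x}a_\ell=o\Big(\sum_{\ell\ge1}\min(\ell,x)\,a_\ell\Big),\qquad x\to\infty.\tag{1.3}$$

When $\sum\ell a_\ell<\infty$, the same condition characterizes (1.2) along all dense designs.

The closest earlier work is Bevilacqua and Araya (2026), cited below as BA, who extended the scalar Matérn results of Hirano and Yajima (2013). Their Theorem 1 proves (1.2) when the spectral density is radially nonincreasing and $\sum a_\ell w_\nu(\ell)<\infty$. Without monotonicity, their Theorem 2 requires $\sum a_\ell\ell^{d+2\nu+1}<\infty$. They show that one kinked transformation fails at $\nu=3/2$, but give no general converse.

We improve these theorems in three ways. First, our condition is necessary as well as sufficient. Second, monotonicity is removed at no cost in regularity, and the spectral tail may depend on direction or contain logarithmic factors. Third, on regular designs we treat every $F$ of finite variance. This also reveals a second, very rough class of transformations for which true-covariance kriging is optimal and latent-correlation kriging is not.

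For sufficiency we follow the strategy of BA, which belongs to the spectral theory of misspecified kriging (Stein, 1993; Kirchner and Bolin, 2022). Up to normalization, the spectral density of $Y$ is the density of a randomly stopped sum. Tail conditions on the number of summands are familiar in that setting (Denisov, Foss and Korshunov, 2010), and we bound the density by truncation methods from large deviation theory (Nagaev, 1979; Berger, 2019). Necessity requires a new argument. We show that, in every Hermite degree above a cutoff set by the mesh, linear prediction explains at most half of the variance explained by the oracle.

Section 2 sets up the comparison and Section 3 states the main theorems. Section 4 gives examples. Section 5 considers the observed-data benchmark for noninvertible models, and Section 6 concludes. Proofs are in the appendices.

## 2 Model and finite-sample comparisons

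Let $D\subset\mathbb R^d$ be compact, let $s_\star\in D$ be the target, and let $S_n\subset D\setminus\{s_\star\}$ be finite sets of sites. Write $Z=(Z_1,\dots,Z_q)$ and $\rho(x)=\int e^{i\lambda\cdot x}f(\lambda)\,d\lambda$, where $f$ is positive. The function $F$ is square integrable under standard Gaussian measure and has positive variance. The law of the field is known, and observations are exact. Positive constants $c,C$ may change from line to line.

By Mehler's formula, $Y$ has covariance $\sum_{\ell\ge1}a_\ell\rho^\ell$ and spectral density $f_Y=\sum_{\ell\ge1}a_\ell f^{*\ell}$. Define the Hermite tail, the truncated energy and the Dirichlet energy by

$$T(x)=\sum_{\ell>x}a_\ell,\qquad M(x)=\int_0^xT(y)\,dy=\sum_{\ell\ge1}\min(\ell,x)a_\ell,\qquad \mathcal D(F)=\sum_{\ell\ge1}\ell a_\ell .$$

When finite, $\mathcal D(F)$ is the Gaussian mean of $\|\nabla F\|^2$. Put $\Delta(v)=\sum_\ell a_\ell\{1-(1-v)^\ell\}$. Termwise comparison gives

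$$(1-\varepsilon)\,vM(\varepsilon/v)\le\Delta(v)\le vM(1/v),\qquad 0<\varepsilon,v<1.\tag{2.1}$$

Let $w_n=(w_s)_{s\in S_n}$ be the simple kriging weights for $\rho$. Let $v_{n,\ell}$ be the simple kriging variance for the correlation $\rho^\ell$, and put $v_n=v_{n,1}$. With $m_Y=\mathbb EY(s)$, the predictors are

$$\hat Y_n^{\rm O}=\mathbb E\{Y(s_\star)\mid Z(S_n)\},\qquad \hat Y_n^{\rm NL}=\mathbb E\{Y(s_\star)\mid Y(S_n)\},\qquad \hat Y_n^\rho=m_Y+\sum_sw_s\{Y(s)-m_Y\},$$

and the best affine predictor $\hat Y_n^{\rm L}$ based on $Y(S_n)$. If $F$ has a measurable inverse, then $\hat Y_n^{\rm NL}=\hat Y_n^{\rm O}$.

**Proposition 1.** *For every finite design,*

$$\Delta(v_n)=R_n^{\rm O}\le R_n^{\rm NL}\le R_n^{\rm L}\le R_n^\rho,\tag{2.2}$$

$$R_n^{\rm L}\ge\sum_\ell a_\ell v_{n,\ell},\qquad v_{n,\ell}\ge1-(1-v_n)^\ell.\tag{2.3}$$

Relation (2.2) is from BA (Propositions 1 and 2). Its consequence (2.3) lets us bound the loss of kriging one Hermite degree at a time.

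## 3 Exact conditions for asymptotic optimality

We begin with the latent spectrum. Write $\langle\lambda\rangle=1+\|\lambda\|$.

**Assumption 1.** The density $f$ is even, continuous and positive. For some $0<\alpha\le\beta<\infty$,

$$c\Big(\frac{\langle\lambda\rangle}{\langle\xi\rangle}\Big)^{d+\beta}\le\frac{f(\xi)}{f(\lambda)}\le C\Big(\frac{\langle\lambda\rangle}{\langle\xi\rangle}\Big)^{d+\alpha}\qquad\text{whenever }\|\lambda\|\le\|\xi\|,\tag{3.1}$$

and

$$f(\lambda+\eta)/f(\lambda)\to1\qquad\text{as }\|\lambda\|\to\infty\text{ and }\|\eta\|/\|\lambda\|\to0.\tag{3.2}$$

Every density allowed in Theorems 1 and 2 of BA satisfies this assumption. So do finite mixtures of geometrically anisotropic Matérn models, with or without cosine factors in the correlation.

Two functions of $f$ enter the criterion:

$$\tau(r)=\int_{\|\lambda\|>r}f(\lambda)\,d\lambda,\qquad \frac1{N(r)}=\int\min\Big(1,\frac{\|\lambda\|^2}{r^2}\Big)f(\lambda)\,d\lambda .$$

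The second is the scale function of Pruitt (1981). At mesh $1/r$, the latent kriging variance has order $\tau(r)$. The number $N(r)$ is the Hermite degree at which neighbouring sites decorrelate.

A design sequence is *dense* if $\operatorname{dist}(s,S_n)\to0$ for every $s\in D$. It need not be nested. A dense design is *regular* if there are a ball $B\subset D$ centred at $s_\star$ and numbers $h_n\to0$, with $\inf_n h_{n+1}/h_n>0$, such that:

- distinct points of $S_n\cup\{s_\star\}$ are at least $h_n$ apart;
- $\operatorname{dist}(s,S_n)\le Ch_n$ for all $s\in B$.

Grids centred at an interior target are regular, as are the designs in the numerical section of BA. We write $N_n=N(1/h_n)$ and $\tau_n=\tau(1/h_n)$.

The two conditions on the transformation are, as $r\to\infty$,

$$T\{N(r)\}=o\big(\tau(r)\,M\{N(r)\}\big),\tag{H1}$$

$$T>0\text{ everywhere}\quad\text{and}\quad T\{2/\tau(r)\}\sim T\{N(r)\}.\tag{H2}$$

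The first controls the observed spectrum from above.

**Proposition 2.** *Under Assumption 1 and (H1), $M$ is slowly varying, $\Delta(v)\sim vM(1/v)$ as $v\downarrow0$, and*

$$\limsup_{\|\lambda\|\to\infty}\frac{f_Y(\lambda)}{M\{N(\|\lambda\|)\}f(\lambda)}\le1 .$$

The next proposition is the basis of the converse. It makes no regularity assumption on $F$.

**Proposition 3.** *Under Assumption 1, for each regular design there is $K\ge1$ such that, for all large $n$,*

$$1-v_{n,\ell}\le\tfrac12(1-v_n)^\ell\qquad\text{for every }\ell\ge KN_n.\tag{3.3}$$

*Consequently,*

$$R_n^{\rm L}-R_n^{\rm O}\ge\tfrac12\sum_{\ell>KN_n}a_\ell(1-v_n)^\ell,\qquad R_n^{\rm L}\ge\tfrac12T(KN_n).\tag{3.4}$$

Together they give the sharp form of the main theorem of BA.

**Theorem 1.** *Suppose that Assumption 1 holds and that $s_\star$ is interior to $D$. The following are equivalent.*

*(a) $\mathcal D(F)<\infty$ and $T\{N(r)\}=o\{\tau(r)\}$.*

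*(b) Along every dense design,*
$$R_n^{\rm O}\sim R_n^{\rm NL}\sim R_n^{\rm L}\sim R_n^\rho\sim\mathcal D(F)v_n .$$

*(c) $\mathcal D(F)<\infty$, and $R_n^{\rm L}\sim R_n^{\rm O}$ along at least one regular design.*

*Moreover, (a) implies (b) for any compact $D$, uniformly over targets $s_\star\in D\setminus S_n$.*

For finite energy, a single regular design therefore decides the question for all dense designs. On regular designs the restriction to finite energy can be dropped.

**Theorem 2.** *Suppose that Assumption 1 holds, and fix any regular design.*

*(i) The equivalence (1.2) holds if and only if (H1) holds. All four MSPEs are then equivalent to $v_nM(1/v_n)$.*

*(ii) $R_n^{\rm L}\sim R_n^{\rm O}$ if and only if (H1) or (H2) holds. Under (H2),*
$$R_n^{\rm O}\sim R_n^{\rm NL}\sim R_n^{\rm L}\sim T(1/v_n),\qquad \liminf_n R_n^\rho/R_n^{\rm NL}>1 .$$

Under (H2) the variogram of $Y$ is nearly flat at the scale of the mesh. Averaging many neighbours is then optimal, and the latent weights do not average enough.

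For power tails the criterion is explicit.

**Corollary 1.** *Suppose that Assumption 1 holds and $f(\lambda)\asymp\langle\lambda\rangle^{-d-2\nu}$. Then (H1) is equivalent to (1.3), and condition (a) of Theorem 1 is equivalent to*

$$\begin{cases}\mathcal D(F)<\infty,&0<\nu<1,\\ \mathcal D(F)<\infty\ \text{ and }\ T(x)=o\{1/(x\log x)\},&\nu=1,\\ T(x)=o(x^{-\nu}),&\nu>1.\end{cases}\tag{3.5}$$

*Remark 1.* The condition $\sum a_\ell w_\nu(\ell)<\infty$ implies (3.5), so Theorem 1 contains Theorems 1 and 2 of BA. For $\nu\ge1$, the sequence $a_\ell=1/\{\ell w_\nu(\ell)\log(1+\ell)\}$ satisfies (3.5) but not their condition.

*Remark 2.* The logarithm at $\nu=1$ cannot be removed. Take $a_\ell=1/(\ell\log\ell)$ for $\ell=2^{2^j}$, $j\ge1$, and $a_\ell=0$ otherwise. The energy is finite, yet (1.2) fails on every regular design.

## 4 Examples

Many standard models have a Hermite tail of power order.

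**Corollary 2.** *Let $f$ be as in Corollary 1, and suppose that $T(x)\asymp x^{-\sigma}$ with $\sigma>0$. On a regular design, each of (1.2) and $R_n^{\rm L}\sim R_n^{\rm O}$ holds if and only if $\sigma\ge1$ and $\nu<\sigma$. If $\sigma>1$ and $\nu<\sigma$, then (1.2) holds on every dense design.*

**Table 1.** Exact ranges on regular designs.

| Field | $F$ | $\sigma$ | (1.2) holds exactly when |
|---|---|---|---|
| Skew-Gaussian, $b_1\ne0$ | $b_1\lvert z_1\rvert+b_2z_2$ | $3/2$ | $\nu<3/2$ |
| Weibull, $k>0$, $1/k\notin\mathbb N$ | $\{(z_1^2+z_2^2)/2\}^{1/k}$ | $1+2/k$ | $\nu<1+2/k$ |
| Signed power, $\kappa>0$ not an odd integer | $\operatorname{sign}(z)\lvert z\rvert^\kappa$ | $\kappa+1/2$ | $\kappa\ge1/2$ and $\nu<\kappa+1/2$ |
| Beta$(1/2,1/2)$ | $z_1^2/(z_1^2+z_2^2)$ | $1$ | $\nu<1$ |
| Threshold | $\mathbf 1\{z>0\}$ | $1/2$ | never |

Without radial monotonicity, the condition of BA excludes the skew-Gaussian field for every $d$ and $\nu$. It is now covered on the whole range $\nu<3/2$.

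The signed square root and the Beta field have infinite energy, and BA (Appendix H.2) leave the latter undecided. Kriging is optimal for both when $\nu<1$. For the Beta field, all four MSPEs are then equivalent to $\tfrac14v_n\log(1/v_n)$.

## 5 Scope and limitations

For invertible $F$, Theorem 2 characterizes efficiency relative to the best predictor based on the data. For noninvertible $F$, a gap between kriging and the oracle might only reflect information that the data do not contain. The next result shows that, in three standard models, a better predictor based on the data does exist.

**Theorem 3.** *Let $f$ be as in Corollary 1, $D=[-1,1]^d$, $s_\star=0$ and $S_n=(D\cap n^{-1}\mathbb Z^d)\setminus\{0\}$.*

*(i) For the skew-Gaussian and Weibull fields of Table 1, the ratio $R_n^{\rm L}/R_n^{\rm NL}$ tends to one if $\nu<\sigma$, has lower limit greater than one if $\nu=\sigma$, and tends to infinity if $\nu>\sigma$.*

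*(ii) For the threshold field with $d\ge2$ and $\nu>1$, $R_n^{\rm L}/R_n^{\rm NL}\to\infty$.*

Part (ii) answers negatively, in this range, the efficiency question left open in Section 5.4 of BA.

## 6 Discussion

The efficiency of kriging is governed by the variance carried by Hermite degrees that the design cannot resolve linearly. The four predictors agree to first order exactly when this variance is negligible in the sense of (H1). The dimension, the number of latent fields and the monotonicity of the spectrum do not enter the criterion.

Two questions are not settled here. We do not classify transformations of infinite energy on irregular designs. We also do not characterize $R_n^{\rm L}\sim R_n^{\rm NL}$ for arbitrary noninvertible $F$.

## Organization of the appendices

Appendix A proves Proposition 1 and records properties of $\tau$ and $N$. Appendices B and C prove Propositions 2 and 3. Appendix D proves Theorems 1 and 2 and the corollaries. Appendix E verifies Table 1, and Appendix F proves Theorem 3.

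Throughout, Assumption 1 is in force, and we take $\alpha\le1$ without loss of generality. A positive monotone function $g$ is slowly varying if $g(2x)\sim g(x)$. We use two standard facts about such functions (Bingham, Goldie and Teugels, 1987, Section 1.5). Potter's bound states that $g(tx)\le C_\varepsilon t^\varepsilon g(x)$ for $t,x\ge1$ and each $\varepsilon>0$. Karamata's theorem states that $\int_1^xg\sim xg(x)$.

## A Finite-sample comparison and scale functions

*Proof of Proposition 1.* The inequalities in (2.2) compare minima over nested classes of predictors. Let $Z',Z''$ be conditionally independent copies of $Z(s_\star)$ given $Z(S_n)$. They are jointly Gaussian standard vectors with cross-covariance $(1-v_n)I_q$. Mehler's formula gives $R_n^{\rm O}=\frac12\mathbb E\{F(Z')-F(Z'')\}^2=\Delta(v_n)$.

The MSPE of fixed weights is the $a_\ell$-weighted sum of their MSPEs under the correlations $\rho^\ell$. Minimizing each term separately gives the first part of (2.3). The second part is (2.2) applied to a normalized Hermite polynomial of degree $\ell$. ∎

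The function $N$ is continuous and increases strictly to infinity, and $1\le N\le1/\tau$. Define $\omega$ on $[N(1),\infty)$ by $\omega\{N(r)\}=\tau(r)$.

**Lemma 1.** *For $r,t\ge1$, $\|\lambda\|=r$ and $x\ge N(1)$,*

$$\tau(r)\asymp r^df(\lambda),\qquad ct^{-\beta}\le\frac{\tau(tr)}{\tau(r)}\le Ct^{-\alpha},\qquad ct^\alpha\le\frac{N(tr)}{N(r)}\le t^2,\tag{A.1}$$

$$\omega(x)\le1/x,\qquad ct^{-\beta/\alpha}\le\omega(tx)/\omega(x)\le Ct^{-\alpha/2}.\tag{A.2}$$

*Also $1-\rho(s)\asymp1/N(1/\|s\|)$ for $0<\|s\|\le1$. For $0<h\le1$,*

$$1-|\rho(s)|\ge\frac{c(\|s\|/h)^\alpha}{N(1/h)},\qquad h\le\|s\|\le\operatorname{diam}D.\tag{A.3}$$

*Proof.* Integrating (3.1) gives the statements about $\tau$. The upper bound for $N$ holds because $r^2/N(r)$ is nondecreasing. For the lower bound, split the integral $1/N(tr)=2\int_0^1y\,\tau(try)\,dy$ at $y=1/t$. This gives
$$1/N(tr)\le t^{-2}/N(r)+Ct^{-\alpha}\tau(r)\le Ct^{-\alpha}/N(r).$$
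If $N(r')=tN(r)$, then $t^{1/2}\le r'/r\le Ct^{1/\alpha}$, and (A.2) follows.

Put $r=1/\|s\|\ge1$. Clearly $1-\rho(s)\le2/N(r)$. Since $f$ is comparable to a radial function,
$$1-\rho(s)\ge c\int_{\|\lambda\|\le r}(\lambda\cdot s)^2f\ge cr^{-2}\int_{\|\lambda\|\le r}\|\lambda\|^2f\ge c\,\tau(r).$$
The last step uses the shell $r/2\le\|\lambda\|\le r$. Adding the last two lower bounds gives $1-\rho(s)\ge c/N(r)$.

Choose $s_0\in(0,1]$ with $\rho(s)>0$ for $\|s\|\le s_0$. On this ball (A.3) follows from (A.1). Outside it, $|\rho|$ is bounded away from one because $f$ is a density, while $h^{-\alpha}/N(1/h)\le C$. ∎

## B Convolution bounds and the observed spectrum

**Lemma 2.** *For $\varepsilon>0$ and $k\ge1$ there are $C$ and $r_0$ such that, for all $\ell\ge1$ and $r=\|\lambda\|\ge r_0$,*

$$f^{*\ell}(\lambda)\le(1+\varepsilon)\min\{\ell,N(r)\}f(\lambda)+Cr^{-d}\min\{1,\ell/N(r)\}^k.\tag{B.1}$$

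*Proof.* Let $r\ge1$ and put $y=\ell/N(r)$.

*Step 1: a uniform bound.* Define $b\ge1$ by $N(b)=\ell N(1)$, so that $b\le C\ell^{1/\alpha}$. For $\ell\ge2$ we have $\|f^{*\ell}\|_\infty\le\int|\rho|^\ell$. Since $f$ is bounded, $\rho\in L^2$. The integral over $\|s\|>s_0$ is therefore exponentially small in $\ell$, hence at most $Cb^{-d}$. For $1/b\le\|s\|\le s_0$, Lemma 1 gives $|\rho(s)|^\ell\le\exp\{-c(b\|s\|)^\alpha\}$.

Thus $\|f^{*\ell}\|_\infty\le Cb^{-d}$, and this also holds for $\ell=1$. If $b<r$, then $c(r/b)^\alpha\le N(r)/N(b)\le1/y$. Therefore

$$\|f^{*\ell}\|_\infty\le Cr^{-d}\max(1,y^{-d/\alpha}).\tag{B.2}$$

This proves (B.1) for $y\ge y_0$, for any fixed $y_0\in(0,1)$. Assume from now on that $y<y_0$.

*Step 2: one large summand.* Fix $\delta>0$ with $1/(2\delta)\ge k+d/\alpha$. Let $f_0$ be the restriction of $f$ to the ball of radius $\delta r$, and let $g=f-f_0$. By (3.1), $g\le C_\delta f(\lambda)$ everywhere. Telescoping gives
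$$f^{*\ell}\le f_0^{*\ell}+\ell\,g*f^{*(\ell-1)}.$$
By (3.2), there are $\zeta\in(0,1)$ and $r_0$ such that $f(\lambda+\eta)\le(1+\varepsilon/2)f(\lambda)$ for $\|\eta\|\le\zeta r$ and $r\ge r_0$. Let $U_1,U_2,\dots$ be independent with density $f$. Truncation at $r$, symmetry and Chebyshev's inequality give
$$\mathbb P(\|U_1+\dots+U_{\ell-1}\|>\zeta r)\le\ell\tau(r)+\frac{\ell}{\zeta^2r^2}\int_{\|\xi\|\le r}\|\xi\|^2f\le\frac y{\zeta^2}.$$
Hence $g*f^{*(\ell-1)}(\lambda)\le(1+\varepsilon/2+C_\delta y/\zeta^2)f(\lambda)$. This is at most $(1+\varepsilon)f(\lambda)$ when $y_0$ is small.

*Step 3: no large summand.* Since $f_0(\lambda)=0$, we may assume $\ell\ge2$. Put $\mathbf e=\lambda/r$ and $t=\log(1/y)$. Evenness and the inequality $\cosh(tu)\le1+u^2e^t$ for $|u|\le1$ give
$$\int\exp\Big(\frac{t\,\mathbf e\cdot\xi}{\delta r}\Big)f_0(\xi)\,d\xi\le1+\frac{e^t}{\delta^2N(r)}=1+\frac1{\delta^2\ell}.$$
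For $j\le\ell$, Markov's inequality now bounds the mass of $f_0^{*j}$ on the half-space $\{\mathbf e\cdot\xi\ge r/2\}$ by $\exp(\delta^{-2})\,y^{1/(2\delta)}$.

Write $\ell=\ell_1+\ell_2$ with both parts at least $\ell/3$. In the integral $f_0^{*\ell_1}*f_0^{*\ell_2}(\lambda)$, at least one of the two arguments lies in that half-space. Bounding the other factor by (B.2) gives
$$f_0^{*\ell}(\lambda)\le Cr^{-d}y^{1/(2\delta)-d/\alpha}\le Cr^{-d}y^k.\qquad∎$$

*Proof of Proposition 2.* Condition (H1) says that $T(x)=o\{\omega(x)M(x)\}$. Hence $M(2x)-M(x)\le xT(x)=o\{M(x)\}$, and $M$ is slowly varying. By (2.1), $\Delta(v)\sim vM(1/v)$.

Fix $k>\beta/\alpha$ and put $x=N(r)$. Then
$$\sum_\ell a_\ell\min(1,\ell/x)^k=kx^{-k}\int_0^xy^{k-1}T(y)\,dy.\tag{B.3}$$
Given $\eta>0$, (H1) and (A.2) provide $y_\eta$ such that
$$T(y)\le\eta\,(x/y)^{\beta/\alpha}\omega(x)M(x),\qquad y_\eta\le y\le x .$$
The range $y<y_\eta$ contributes $O(x^{-k})=o\{\omega(x)\}$ to (B.3). So (B.3) is $o\{\tau(r)M(x)\}$. Now multiply (B.1) by $a_\ell$, sum over $\ell$, use $r^{-d}\tau(r)\asymp f(\lambda)$, and let $\varepsilon\downarrow0$. ∎

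## C Kriging residuals on dense and regular designs

Write $e_s(\lambda)=e^{i\lambda\cdot s}$ and $u_n=e_{s_\star}-\sum_sw_se_s$. Then $v_n=\int|u_n|^2f>0$ and $R_n^\rho=\int|u_n|^2f_Y$.

### C.1 Dense designs

The following argument is that of BA (Lemma 7), with the target allowed to move.

**Lemma 3.** *On a dense design, the functions $u_n/\sqrt{v_n}$ tend to zero pointwise and are uniformly bounded on bounded sets. This remains true if the target depends on $n$. In particular, $\int_{\|\lambda\|\le r}|u_n|^2g=o(v_n)$ for every fixed $r$ and bounded $g$.*

*Proof.* The functions $\tilde u_n=u_n/\sqrt{v_n}$ are unit vectors in the closed span of $\{e_s:s\in D\}$ in $L^2(f)$. They are orthogonal to $e_t$ for $t\in S_n$. Hence, for $s\in D$,
$$|\langle\tilde u_n,e_s\rangle_{L^2(f)}|\le\min_{t\in S_n}\|e_s-e_t\|_{L^2(f)}\to0 ,$$
so $\tilde u_n\to0$ weakly.

Take $\chi\in C_c^\infty$ equal to one on $D$, and write $\chi(s)=\int e^{i\eta\cdot s}\hat\chi(\eta)\,d\eta$. Term by term, $\tilde u_n(\lambda)=\int\tilde u_n(\xi)\hat\chi(\xi-\lambda)\,d\xi$. This linear functional on $L^2(f)$ has squared norm $\int|\hat\chi(\xi-\lambda)|^2/f(\xi)\,d\xi$. The norm is locally bounded in $\lambda$, because $1/f$ grows at most polynomially. This proves the first assertions, and dominated convergence gives the last. ∎

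The lemma applies to $g=f_Y$, since $f_Y\le T(0)\|f\|_\infty$.

### C.2 Regular designs

The next lemma is an inequality of the type due to Ingham (1936); see also Wendland (2005, Chapter 12).

**Lemma 4.** *Let $p=\sum_xb_xe_x$ be a finite sum over points at least $h$ apart, where $h\le1$. Then, for $r\ge1$,*
$$\int|p|^2f\ge c\,\tau(1/h)\|b\|^2,\qquad\int_{\|\lambda\|>r}|p|^2f\le C\max\{1,(rh)^{-d}\}\,\tau(r)\|b\|^2 .$$

*Proof.* Let $W$ be the squared Fourier transform of a smooth, even, nonnegative function supported in $\{\|x\|<1/2\}$, normalized so that $\int W=1$. Then $W\ge c$ on the unit ball. For any polynomial $P$, the Fourier transform of $PW$ vanishes on $\{\|x\|\ge1\}$. So for $t\ge1/h$ the cross terms vanish and
$$\int|p(\lambda)|^2(PW)(\lambda/t)\,d\lambda=t^d\|b\|^2\int PW .$$

The choice $P=1$ gives $\int_{\|\lambda\|\le t}|p|^2\le C\max(t,1/h)^d\|b\|^2$ for all $t>0$. Summing over dyadic shells and using (A.1) gives the upper bound.

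Next take $P(\xi)=K_0^2-\|\xi\|^2$, with $K_0$ so large that $\int PW>0$. This gives $\int_{\|\lambda\|\le K_0/h}|p|^2\ge ch^{-d}\|b\|^2$. On that ball $f\ge ch^d\tau(1/h)$, which proves the lower bound. ∎

For the rest of this appendix the design is regular, $s_\star=0$, $h=h_n$, and $n$ is large.

We use local polynomial reproduction (Wendland, 2005, Chapter 3). Fix an integer $k>\beta/2$, and points $x_0=0,x_1,\dots,x_m$ that are unisolvent for polynomials of degree less than $k$. For $x\in\frac12B$, choose a site within $Ch$ of each point $x+L'hx_j$. If the constant $L'$ is large, these sites form, after rescaling, a small perturbation of the $x_j$. Their Lagrange weights $\pi_x(s)$ at $x$ are then close to $(1,0,\dots,0)$.

The weights therefore sum to one, satisfy $\sum_s|\pi_x(s)|\le2$, and are supported within $Lh$ of $x$ for a constant $L\ge1$. Taylor's formula shows that $p_x=e_x-\sum_s\pi_x(s)e_s$ satisfies $|p_x(\lambda)|\le C\min(1,h\|\lambda\|)^k$. Summing over dyadic shells with (A.1), we obtain

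$$\int_{\|\lambda\|\le\varepsilon/h}|p_x|^2f\le C\varepsilon^{2k}\tau(\varepsilon/h)\le C\varepsilon^{2k-\beta}\tau_n,\qquad h\le\varepsilon\le1.\tag{C.1}$$

**Lemma 5.** *On a regular design, $v_n\asymp\tau_n$ and $\|w_n\|\asymp1$.*

*Proof.* By (C.1) with $\varepsilon=1$, we have $v_n\le\int|p_0|^2f\le C\tau_n$. Lemma 4 gives $v_n\ge c\tau_n(1+\|w_n\|^2)$. It remains to bound $\|w_n\|$ from below.

By (A.1), we can fix $\varepsilon\in(0,1)$ so small that $\tau(\varepsilon/h)\ge4v_n$. The triangle inequality on $\{\|\lambda\|>\varepsilon/h\}$ and Lemma 4 give
$$\sqrt{v_n}\ge\sqrt{\tau(\varepsilon/h)}\,\big(1-C\varepsilon^{-d/2}\|w_n\|\big).$$
Hence $C\varepsilon^{-d/2}\|w_n\|\ge1/2$. ∎

The key fact is that no single observation predicts the latent target nearly as well as the whole design.

**Lemma 6.** *For large $n$ and all $s\in S_n$,*
$$1-\rho(s)^2-v_n\ge c(\|s\|/h)^\alpha/N_n .$$

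*Proof.* Since $v_n\le C/N_n$, (A.3) proves the claim for $\|s\|\ge L_1h$, where $L_1$ is a large constant. Let $h\le\|s\|\le L_1h$ and put $g=1-\rho(s)$, so that $g\asymp1/N_n$.

Let $X$ consist of the $2J$ points $s/2\pm3jLh\mathbf e$, $1\le j\le J$, where $\mathbf e$ is a unit vector. Define
$$\bar Z=\frac1{2J}\sum_{x\in X}Z_1(x),\qquad A=\frac1{2J}\sum_{x\in X}\sum_{t\in S_n}\pi_x(t)Z_1(t).$$
The map $x\mapsto s-x$ preserves $X$, so $\bar Z$ is uncorrelated with $Z_1(0)-Z_1(s)$.

The weights $\pi_x$, $x\in X$, have disjoint supports. Thus the coefficient vectors of $\bar Z$ and $A$ each have squared norm at most $2/J$, and each is supported on points at least $h$ apart. Use (C.1) for $\|\lambda\|\le\varepsilon/h$. At higher frequencies apply Lemma 4 to $\bar Z$ and $A$ separately. This gives
$$\operatorname{Var}(A-\bar Z)\le C\big(\varepsilon^{2k-\beta}+\varepsilon^{-d-\beta}/J\big)\tau_n .$$
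As $\tau_n\le Cg$, we can fix $\varepsilon$ and then $J$, independently of $n$ and $s$, so that this variance is at most $g/8$. Since $Z_1(0)-Z_1(s)$ has variance $2g$,
$$\operatorname{Cov}\{Z_1(0)-Z_1(s),\,A-Z_1(s)\}\ge g-\sqrt{2g\cdot g/8}=g/2 .$$

The variable $A-Z_1(s)$ is a linear combination of latent values at the sites. We may therefore replace $Z_1(0)$ in this covariance by its kriging predictor $\hat Z_1$. The weights of $A$ sum to one, have absolute sum at most two, and lie within $Ch$ of $s$. Hence $\operatorname{Var}\{A-Z_1(s)\}\le C/N_n$. By orthogonality and the Cauchy–Schwarz inequality,
$$2g-v_n=\operatorname{Var}\{\hat Z_1-Z_1(s)\}\ge cg^2N_n\ge c/N_n .$$
Finally, $1-\rho(s)^2-v_n=2g-v_n-g^2$, and $g^2=o(1/N_n)$. ∎

*Proof of Proposition 3.* Let $\ell\ge KN_n$. By separation, at most $C2^{jd}$ points of $S_n\cup\{0\}$ lie within $2^{j+1}h$ of a given point. Using (A.3), for every $s\in S_n\cup\{0\}$,

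$$\sum_{t\in S_n\cup\{0\},\ t\ne s}|\rho(t-s)|^\ell\le\eta(K):=C\sum_{j\ge0}2^{jd}\exp(-cK2^{j\alpha}),\tag{C.2}$$

and $\eta(K)\to0$ as $K\to\infty$. The correlation matrix of $\rho^\ell$ on $S_n$, or on $S_n\cup\{0\}$, thus has least eigenvalue at least $1-\eta(K)$.

Lemma 6 gives $\rho(s)^2\le(1-v_n)\exp\{-c(\|s\|/h)^\alpha/N_n\}$. After adjusting the constants in $\eta$, the same summation yields, for large $K$,
$$1-v_{n,\ell}\le\frac{\sum_{s\in S_n}\rho(s)^{2\ell}}{1-\eta(K)}\le\frac{\eta(K)}{1-\eta(K)}(1-v_n)^\ell .$$
Choosing $K$ with $\eta(K)\le1/3$ proves (3.3). Substitution in (2.3) gives (3.4). ∎

## D Proofs of the main prediction results

### D.1 Regular designs

*Proof of Theorem 2.* Take $s_\star=0$ and write $h=h_n$.

*Step 1: (H1) is sufficient.* Let $\Pi_n$ be the probability measure with density $|u_n|^2f/v_n$. Lemmas 4 and 5 give
$$\Pi_n(\|\lambda\|>2^j/h)\le C2^{-\alpha j},\qquad j\ge0 .$$
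For $\|\lambda\|\le2^j/h$ we have $M\{N(\|\lambda\|)\}\le M(4^jN_n)$. The ratio $M(4^jN_n)/M(N_n)$ tends to one for fixed $j$. By Potter's bound it is at most $C2^{\alpha j/2}$. Splitting at $2^J/h$ and summing over the outer shells gives
$$\limsup_n\frac1{M(N_n)}\int M\{N(\|\lambda\|)\}\,\Pi_n(d\lambda)\le1+C2^{-\alpha J/2}$$
for every $J$.

By Proposition 2 and Lemma 3, it follows that $R_n^\rho\le\{1+o(1)\}v_nM(N_n)$. Since $N_n\le C/v_n$ and $M$ is slowly varying,
$$R_n^\rho\le\{1+o(1)\}v_nM(1/v_n)\sim R_n^{\rm O}.$$
Now (2.2) gives (1.2).

*Step 2: consequences of (H2).* Condition (H2) says that $T\{2/\omega(x)\}\sim T(x)$. Since $2/\omega(x)\ge2x$, the function $T$ is slowly varying. Since $v_n\asymp\omega(N_n)$, we also have $T(1/v_n)\sim T(N_n)$.

For every $\Lambda>0$,
$$(1-e^{-\Lambda})T(\Lambda/v)\le\Delta(v)\le vM(1/v).$$
Karamata's theorem then gives $\Delta(v)\sim T(1/v)$, so $R_n^{\rm O}\sim T(N_n)$. By Lemma 1, the semivariogram $\gamma_Y(s)=\Delta\{1-\rho(s)\}$ is also equivalent to $T(N_n)$, uniformly for $h\le\|s\|\le Ch$.

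Fix $J$ and choose distinct sites $s_1,\dots,s_J$ within $C_Jh$ of the origin. The average of the corresponding observations has MSPE
$$\frac2J\sum_i\gamma_Y(s_i)-\frac1{J^2}\sum_{i\ne j}\gamma_Y(s_i-s_j)\sim\Big(1+\frac1J\Big)T(N_n).$$
As $J$ is arbitrary, $R_n^{\rm L}\sim R_n^{\rm O}$.

On the other hand, the eigenvalue bound following (C.2) gives, for every large $K$,
$$R_n^\rho\ge\{1-\eta(K)\}(1+\|w_n\|^2)\,T(KN_n).$$
Letting $n\to\infty$ and then $K\to\infty$, Lemma 5 gives $\liminf R_n^\rho/R_n^{\rm O}>1$.

*Step 3: necessity.* Suppose that $R_n^{\rm L}\sim R_n^{\rm O}$. For fixed $\Lambda$, the factor $(1-v_n)^\ell$ is bounded below on $\ell\le\Lambda/v_n$. By (3.4) and (2.1),
$$\sum_{KN_n<\ell\le\Lambda/v_n}a_\ell=o\{v_nM(1/v_n)\}.$$

Given a large $x$, let $n$ be the last index with $KN_n\le x$. Then $x<KN_{n+1}\le CN_n$, because $h_{n+1}\ge ch_n$. Hence $v_n\asymp\omega(x)$. Taking $\Lambda$ large, we obtain

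$$T(x)-T(2x)\le T(x)-T\{2/\omega(x)\}=o\{G(x)\},\qquad G(x):=\omega(x)M\{1/\omega(x)\}.\tag{D.1}$$

Concavity of $M$ gives $G(x)\le M(x)/x$.

Put $\theta(x)=xT(x)/M(x)\in[0,1]$. By (D.1), $M(2x)=M(x)\{1+\theta(x)+o(1)\}$, and therefore

$$\theta(2x)=\frac{2\theta(x)}{1+\theta(x)}+o(1).\tag{D.2}$$

The map $\theta\mapsto2\theta/(1+\theta)$ is increasing and exceeds $\theta$ on $(0,1)$. Thus, for each $\varepsilon\in(0,1)$ and all large $j$, the inequality $\theta(2^j)\ge\varepsilon$ implies $\theta(2^{j+1})\ge\varepsilon$. Also $\theta(x')\le2\theta(x)$ for $x\le x'\le2x$. It follows that either $\liminf_{x\to\infty}\theta(x)>0$ or $\theta(x)\to0$.

In the first case $T>0$ and $G=O(T)$, so (D.1) gives (H2).

In the second case $M$ is slowly varying. Potter's bound with exponent $1/2$ and (A.2) give $G(2^jx)\le C2^{-j\alpha/4}G(x)$. Summing (D.1) over the points $2^jx$, $j\ge0$, yields $T(x)=o\{G(x)\}$. Consequently
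$$0\le M\{1/\omega(x)\}-M(x)\le T(x)/\omega(x)=o\big(M\{1/\omega(x)\}\big).$$
Hence $G(x)\sim\omega(x)M(x)$, and (H1) holds. This completes (ii).

Finally, (1.2) implies (H1) or (H2), and Step 2 excludes (H2). This completes (i). ∎

### D.2 Dense designs

*Proof of Theorem 1.* When $\mathcal D(F)<\infty$, we have $M(x)\uparrow\mathcal D(F)$, so (H1) is the tail condition in (a).

Assume (a), and take any dense design and any targets in $D\setminus S_n$. Proposition 2 gives $\limsup f_Y/f\le\mathcal D(F)$. Lemma 3 then gives $\limsup R_n^\rho/v_n\le\mathcal D(F)$. By compactness, $\operatorname{dist}(\cdot,S_n)\to0$ uniformly on $D$. Hence $v_n\to0$ and $R_n^{\rm O}\sim\mathcal D(F)v_n$. Now (2.2) proves (b). Since the targets were arbitrary, the convergence is uniform.

Statement (b) requires $\mathcal D(F)<\infty$, so it implies (c) once a regular design exists. Choose sites one at a time, each as far as possible from $s_\star$ and the earlier sites. Put $h_n=\max_{s\in D}\operatorname{dist}(s,S_n\cup\{s_\star\})$. The points are at least $h_n$ apart, and comparing volumes gives $h_n\asymp n^{-1/d}$. A point at distance $2h_n$ from $s_\star$ lies within $h_n$ of $S_n$. So $\operatorname{dist}(\cdot,S_n)\le4h_n$ on $D$ for large $n$, and the design is regular.

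Under (c), Theorem 2 gives (H1) or (H2). Condition (H2) would make $T$ positive and slowly varying, so that $\mathcal D(F)=\int_0^\infty T=\infty$. Hence (a) holds. ∎

### D.3 Power tails

*Proof of Corollaries 1 and 2.* Here $\tau(r)\asymp r^{-2\nu}$. The function $N(r)$ has order $r^{2\nu}$, $r^2/\log r$ or $r^2$ according as $\nu<1$, $\nu=1$ or $\nu>1$. Thus $\omega(x)\asymp1/w_\nu(x)$, and (H1) becomes (1.3). Finite energy implies $xT(x)\to0$. For $\nu>1$, the bound $T(x)=o(x^{-\nu})$ implies finite energy. This gives (3.5).

If $T(x)\asymp x^{-\sigma}$, then (H2) fails. The function $M(x)$ has order $x^{1-\sigma}$, $\log x$ or $1$ according as $\sigma<1$, $\sigma=1$ or $\sigma>1$. Substitution in (1.3) gives Corollary 2. ∎

## E Hermite tails of the examples

Let $F(z)$ be $|z|^\kappa$ or $\operatorname{sign}(z)|z|^\kappa$, with $\kappa\ge0$. Let $c_\ell$ be its Gaussian inner product with the monic Hermite polynomial of degree $\ell$, so that $a_\ell=c_\ell^2/\ell!$. Integrating the identity $zF'=\kappa F$ by parts gives $c_{\ell+2}=(\kappa-\ell)c_\ell$. Unless $F$ is a polynomial, along the degrees with the parity of $F$ we have
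$$\frac{a_{\ell+2}}{a_\ell}=\frac{(\ell-\kappa)^2}{(\ell+1)(\ell+2)}=1-\frac{2\kappa+3}{\ell}+O(\ell^{-2}).$$
So $a_\ell\asymp\ell^{-\kappa-3/2}$ along those degrees, and $\sigma=\kappa+1/2$. This covers the signed powers, the skew-Gaussian field ($\kappa=1$) and the threshold field ($\kappa=0$).

For $q=2$, put $t=\|z\|^2/2$ and let $\varphi$ be the polar angle. The Laguerre polynomials $L_j(t)$ form an orthonormal basis of the radial functions, and $L_j(t)$ has Hermite degree $2j$. For noninteger $\kappa>0$, the $j$th coefficient of $t^\kappa$ is $\Gamma(1+\kappa)\Gamma(j-\kappa)/\{\Gamma(-\kappa)j!\}$. Thus $a_{2j}\asymp j^{-2-2\kappa}$. The Weibull field has $\kappa=1/k$ and $\sigma=1+2/k$.

The Beta transformation equals $\frac12+\frac12\cos2\varphi$. The orthonormal basis for this angular mode is
$$\sqrt2\cos(2\varphi)\,tL_{j-1}^{(2)}(t)\big/\sqrt{j(j+1)},\qquad j\ge1,$$
with Hermite degrees $2j$. Since $\int_0^\infty tL_{j-1}^{(2)}(t)e^{-t}dt=1$, we get $a_{2j}=1/\{8j(j+1)\}$. Hence $\sigma=1$ and $M(x)\sim\frac14\log x$.

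## F Nonlinear prediction from the observed data

We prove Theorem 3. Put $h=1/n$, and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. By the spectral representation, a difference of $Z_i$ of order $j\ne\nu$ and step $h$ is $O(h^{\min(j,\nu)})$ in every $L^p$, $p<\infty$. Part (i) for $\nu<\sigma$ follows from Corollary 2.

### F.1 Preliminary predictors

Let $\nu\ge\sigma$ and $\nu'=\min(\nu,\sigma+1/4)$. For both fields in (i) we construct a predictor $\tilde Y_n$ from the data such that, for some $p>2$,

$$Y(0)-\tilde Y_n=A_n+B_n,\qquad\|A_n\|_p=O(h^{\nu'}),\qquad\|B_n\|_2=o(h^\sigma).\tag{F.1}$$

We use only sites on the first axis, and label them by their first coordinate.

*Skew-Gaussian field.* By a change of sign, assume $b_1>0$. We borrow the rule that BA use for their shot-noise example:
$$\tilde Y_n=\max\{2Y(-h)-Y(-2h),\ 2Y(h)-Y(2h)\}.$$
If $Z$ is affine on the five points, then $Y$ agrees there with a convex piecewise linear function having at most one kink. Both extrapolations are then at most $Y(0)$, and one is exact. The error is a Lipschitz function of the latent values, so it is bounded by a constant times their largest second difference. This gives (F.1) with $B_n=0$.

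*Weibull field.* Put $X=\|Z\|^2/2$ and $\kappa=1/k$, so that $X=Y^k$ is observed. Fix an integer $j>\nu$. Let $\hat X$ be the value at the origin that makes the central difference of $X$ of order $2j$ vanish. Set $\tilde Y_n=\max(\hat X,0)^\kappa$ and $\epsilon_n=X(0)-\hat X$.

By the Leibniz rule for differences, $\epsilon_n$ is a fixed linear combination of products of two latent differences whose orders add to $2j$. One factor has order at least $j$, and is $O(h^\nu)$ in every $L^p$. The other is either a difference of positive order or a latent value within $jh$ of the origin. Since $\nu>1$,
$$|\epsilon_n|\le h^\nu(\|Z(0)\|+h)V_n,$$
where $V_n$ is bounded in every $L^p$.

If $\kappa>1$, the mean value theorem gives (F.1) with $B_n=0$. If $\kappa<1$, we use
$$|Y(0)-\tilde Y_n|\le\min\{X(0)^{\kappa-1}|\epsilon_n|,\ |\epsilon_n|^\kappa\}.$$
Let $A_n$ be the error on $\{\|Z(0)\|\ge h\}$. Then $|A_n|\le Ch^\nu\|Z(0)\|^{2\kappa-1}V_n$. Since $q=2$, the variable $\|Z(0)\|^{2\kappa-1}$ has a moment of order greater than two, which gives the bound for $A_n$. The complementary event has probability at most $h^2$. By Hölder's inequality, $\|B_n\|_2^2=O(h^{2\kappa(\nu+1)+2-\varepsilon})$ for every $\varepsilon>0$. As $\nu>1$, this is $o(h^{2+4\kappa})=o(h^{2\sigma})$.

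If $\nu>\sigma$, then (F.1) gives $R_n^{\rm NL}=o(h^{2\sigma})$. Since $N_n\asymp h^{-2}$, (3.4) gives $R_n^{\rm L}\ge ch^{2\sigma}$. Hence the ratio diverges.

### F.2 The critical smoothness

Let $\nu=\sigma$, so that $v_n\asymp h^{2\sigma}$ and $R_n^{\rm O}\sim\mathcal D(F)v_n$. Since $\sigma>1$, (3.4) gives
$$R_n^{\rm L}-R_n^{\rm O}\ge c\{T(KN_n)-T(1/v_n)\}\ge cv_n .$$
It is therefore enough to show that $R_n^{\rm NL}-R_n^{\rm O}=o(v_n)$.

*Step 1: localization.* Let $w_s^\varepsilon$ and $v_n^\varepsilon$ be the latent kriging weights and variance based on the sites with $\|s\|\le\varepsilon$. We show that $v_n^\varepsilon\sim v_n$, an instance of the screening effect (Stein, 2002).

Rescale the density $W$ of Lemma 4 so that its characteristic function $\chi$ vanishes for $\|s\|\ge\varepsilon$. The weights $\chi(s)w_s$ have residual $W*u_n$. By Jensen's inequality, $v_n\le v_n^\varepsilon\le\int|u_n|^2(W*f)$. We have $f(\lambda-\eta)\le C\langle\eta\rangle^{d+\beta}f(\lambda)$, so (3.2) and dominated convergence give $(W*f)/f\to1$ at infinity. Lemma 3 now gives $v_n^\varepsilon\sim v_n$.

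*Step 2: approximation in probability.* Fix $\eta>0$. Both transformations are smooth off a closed null set. We can thus find an open set $O$ of Gaussian measure greater than $1-\eta$, and a nonconstant $F_0\in C_c^\infty$ equal to $F$ on $O$. The field $Z$ has a continuous version. For small $\varepsilon$, the event
$$\Omega=\{Z(s)\in O\text{ for all }\|s\|\le\varepsilon\}$$
therefore has probability greater than $1-\eta$.

Put $P_n[F]=\sum_sw_s^\varepsilon F\{Z(s)\}$. The Hermite tail of $F_0$ decays faster than any power, so Theorem 1 applies to $F_0$ on the ball of radius $\varepsilon$. The omitted mean correction is $o(\sqrt{v_n})$, by Lemma 3 at $\lambda=0$. By Step 1, $P_n[F_0]$ has MSPE $\{\mathcal D(F_0)+o(1)\}v_n$. Orthogonality then gives
$$\|P_n[F_0]-\hat Y_n^{\rm O}[F_0]\|_2^2=o(v_n).$$

On $\Omega$ we have $P_n[F]=P_n[F_0]$. The oracle for $F-F_0$ integrates this function against a Gaussian law with covariance $v_nI_q$, whose mean tends to $Z(0)$ in probability. The function vanishes on $O$ and grows at most polynomially, so this oracle is $o_P(\sqrt{v_n})$ on $\Omega$. Hence
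$$(P_n[F]-\hat Y_n^{\rm O})\mathbf 1_\Omega=o_P(\sqrt{v_n}).$$

*Step 3: truncation.* Put $\xi_n=(\hat Y_n^{\rm O}-\tilde Y_n)/\sqrt{v_n}$. This is a conditional expectation of $(A_n+B_n)/\sqrt{v_n}$, so $\xi_n^2$ is uniformly integrable by (F.1).

Let $\zeta_n$ be $(P_n[F]-\tilde Y_n)/\sqrt{v_n}$ clipped to $[-\Lambda,\Lambda]$. The predictor $\tilde Y_n+\sqrt{v_n}\zeta_n$ depends only on the data. Therefore
$$\limsup_n\Big(\frac{R_n^{\rm NL}-R_n^{\rm O}}{v_n}\Big)^{1/2}\le\limsup_n\|\zeta_n-\xi_n\|_2\le\sup_n\|(|\xi_n|-\Lambda)_+\|_2+2\Lambda\sqrt\eta .$$
Letting $\eta\downarrow0$ and then $\Lambda\to\infty$ completes the proof of (i).

### F.3 The threshold field

Here $\sigma=1/2$ and $N_n\asymp h^{-2}$, so (3.4) gives $R_n^{\rm L}\ge ch$.

Fix $J$, and list the vectors $m\in\mathbb Z^d$ with $0<\|m\|\le J$. For the first $m$ with $Y(hm)=Y(-hm)$, predict this common value. Predict zero if there is no such $m$. With $\nabla Z$ the mean-square gradient, put
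$$\Xi_n=\max_m|Z(hm)-Z(0)-hm\cdot\nabla Z(0)|,\qquad \mu_J=\min_m|m\cdot\nabla Z(0)| .$$

Suppose that $|Z(0)|>\Xi_n+h\mu_J$. The minimizing $m$ then gives an agreeing pair. Every agreeing pair has the correct value, because $\{Z(hm)+Z(-hm)\}/2$ is within $\Xi_n$ of $Z(0)$. Hence
$$R_n^{\rm NL}\le\mathbb P\{|Z(0)|\le2\Xi_n\}+\mathbb P\{|Z(0)|\le2h\mu_J\}.$$

Choose $1<\nu_1<\nu_2<\min(\nu,2)$. The Gaussian variables defining $\Xi_n$ have standard deviation $O(h^{\nu_2})$. The first probability is therefore at most
$$\mathbb P\{|Z(0)|\le h^{\nu_1}\}+\mathbb P(2\Xi_n>h^{\nu_1})=o(h).$$
Since $Z(0)$ and $\nabla Z(0)$ are independent, the second probability is at most $2h\,\mathbb E\mu_J$.

For $d\ge2$, Dirichlet's approximation theorem gives $\mu_J\downarrow0$ as $J\to\infty$, so $\mathbb E\mu_J\to0$. Thus $R_n^{\rm NL}=o(h)$, which proves (ii). ∎
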